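\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dimP}{\dim_{\mathrm P}}
\newcommand{\HA}{\mathbf{(A_\beta)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Superefficient times for the estimation of the instantaneous volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-price $dX_t=a_tdt+\sigma_tdW_t$ is observed at the times $i/n$ in $[0,T]$, and $\sigma$ is an It\^o semimartingale that stays away from zero. Local power variations estimate $\sigma_t$ at the rate $n^{1/4}$. We ask at which times an arbitrary estimator, allowed to know the law of $(X,\sigma)$, can do better. Suppose that $\sigma$ has locally bounded characteristics and a nonvanishing c\`adl\`ag Brownian coefficient in a direction orthogonal to $W$. In every such model these times form a Lebesgue-null set, and the times at which the rate $n^\gamma$ is attainable have packing dimension at most $1/(4\gamma)$. Conversely, for every $E\subset(0,T)$ we construct such a model in which every exponent $\gamma<1/(4\dimP E)$ is attained at all times of $E$. For a pure-jump volatility of exact activity index $\beta$, the same results hold with $2+\beta$ in place of $4$, under a restriction on the drift of $\sigma$ when $\beta\le1$. For $\beta<1$, an example shows that this restriction cannot be dropped.
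\end{abstract}

\noindent\textit{AMS Classification (2020)}: Primary 62M20; Secondary 62G20, 60G35, 28A80, 91G70.

\section{Introduction}\label{sec1}

In a stochastic volatility model, the current level of the volatility is hidden and has to be recovered from prices. High-frequency data make this possible without a parametric model, but the known estimators converge slowly. It is therefore useful to know whether the slow rates come from the estimators or from the data.

We consider a continuous log-price
$$X_t=x_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,$$
observed at the times $i/n\le T$, where $\sigma$ is an It\^o semimartingale. Alvarez, Panloup, Pontier and Savy \cite{APPS} estimate $\sigma_t$ by a power variation computed on a short window after $t$. Their central limit theorems have the rate $n^{1/4}$ in general. The rate becomes $n^{1/(2+q)}$ when $\sigma$ has no Brownian part and its jumps have finite $q$-variation, $q\in[1,2]$, and so $n^{1/3}$ in the finite variation case. These rates are optimal with respect to the length of the window.

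Rolling and kernel estimators have been studied in depth (see \cite{FN96,Kri}, \cite[Section 13.3]{JP}, \cite[Chapter 8]{AJ}, and \cite{BFZ} for recent work with price jumps). The best kernel is known \cite{FL,FW}, as is the best ARCH-type filter \cite{NF94}. Lower bounds that apply to all estimators are mainly of two kinds. Minimax bounds, such as \cite{Hof,MSH}, concern the worst volatility in a class of functions. They say nothing about a given model, and in nonparametric problems every fixed function can be a point of superefficiency \cite{BLZ}. The bounds of filtering theory \cite{ZZ,BZ,Pic} do concern a given model, but it is a Markov diffusion observed in additive noise, and only past observations are used.

Our aim is to find how far the rates of \cite{APPS} can be improved in \emph{each} model, without Markov or smoothness assumptions and with leverage. The estimator may use all the observations and the law of $(X,\sigma)$. We only require that $\sigma$ contain some noise, Brownian or discontinuous, which is orthogonal to $W$. In the Brownian case the answer is as follows.
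\begin{itemize}
\item The rate $n^{1/4}$ cannot be improved at Lebesgue-almost every time. It cannot be improved at any time by an estimator which looks only $O(n^{-1/2})$ ahead, as the one of \cite{APPS} does.
\item It can be improved on small sets of times. For any $E\subset(0,T)$, the supremum over all these models of the exponents $\gamma$ for which the rate $n^\gamma$ is attainable at every $t\in E$ is exactly
$$\frac{1}{4\dimP E},$$
where $\dimP$ is the packing dimension. On a countable set, errors of size $\exp(-n^{1/2-o(1)})$ are possible, and the exponent $1/2$ is sharp.
\end{itemize}
For a pure-jump volatility of exact index $\beta$, the number $4$ becomes $2+\beta$; a condition on the drift of $\sigma$ is imposed when $\beta\le1$. For $\beta<1$, without this condition, the jump activity implies no lower bound at all. To our knowledge, neither the lower bounds in this generality nor the dimension formula have been obtained before.

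The reason for the formula is that the prices carry only $O(\sqrt n)$ units of information about the noise orthogonal to $W$, whereas about $x^{-2d}$ units are needed to locate $\sigma$ within $x$ on a set of dimension $d$. In the other direction, a volatility can use almost all of this capacity to record selected past values in its later fluctuations.

The null-set statement is an analogue, with time in the role of the parameter, of Le Cam's theorem on superefficiency \cite{LC}, which has an information-theoretic proof due to Barron and Hengartner \cite{BH}. The idea of bounding information by a filtering error, and of deducing a lower bound, goes back to Duncan \cite{Dun} and Zakai and Ziv \cite{ZZ}. For the information between prices and volatility in specific models, see \cite{BP}. The difficulty here is that $\sigma$ may react to $W$ between two observations, so that the returns are not conditionally Gaussian. We make them exactly Gaussian by a change of measure. It combines a drift introduced by Eldan, Mikulincer and Zhai \cite{EMZ} with a feedback rule which prescribes the total variance of each return.

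Section \ref{sec2} contains the assumptions and the main theorems. The lower bounds are proved in Section \ref{sec3} and applied in Section \ref{sec4} to confidence intervals and to the mean relative error. The examples are built in Section \ref{sec5}. Two routine verifications are left to the Appendix.

\section{Setting and Main Results}\label{sec2}

Let $(W,W^2)$ be a two-dimensional Brownian motion with respect to a filtration $(\F_t)_{t\ge0}$ satisfying the usual conditions. We consider
\begin{align}
dX_t&=a_tdt+\sigma_tdW_t,\qquad X_0=x_0\in\R,\notag\\
d\sigma_t&=b_tdt+\eta_1(t)dW_t+\eta_2(t)dW^2_t+\int_{|y|\le1}y\,(\mu-\nu)(dt,dy)+\int_{|y|>1}y\,\mu(dt,dy).\label{model}
\end{align}
The processes $a,\eta_1,\eta_2$ are adapted and c\`adl\`ag, $b$ is progressive, and $\mu$ is the jump measure of $\sigma$, with compensator $\nu(dt,dy)=dt\,F_t(dy)$. We always assume that $\sigma$ and its left limits are positive. The local activity of $\sigma$ is measured by Pruitt's function \cite{Pru}
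$$G_t(x)=\frac{\eta_1^2(t)+\eta_2^2(t)}{x^2}+\int\Big(\frac{y^2}{x^2}\wedge1\Big)F_t(dy)+\frac1x\Big|b_t-\int_{x<|y|\le1}y\,F_t(dy)\Big|.$$
Our assumption depends on a parameter $\beta\in(0,2]$.
\begin{itemize}
\item[$\HA$:] The process $\sup_{0<x\le1}x^\beta G_t(x)$ is locally bounded.
\end{itemize}
We then fix stopping times $T_k\uparrow\infty$ such that $G_t(x)\le kx^{-\beta}$ for $t<T_k$ and $x\in(0,1]$.

Assumption $\mathbf{(A_2)}$ only says that the characteristics of $\sigma$ are locally bounded. For $1<\beta<2$, $\HA$ says that $\eta_1=\eta_2=0$ and that $b_t$ and $\sup_{x\le1}x^\beta F_t(|y|>x)$ are locally bounded. For $\beta\le1$ it further restricts the drift. For comparison, the hypotheses of \cite{APPS}, which we call $\mathbf{(H_q)}$, $q\in[1,2]$, are that $b$ is c\`adl\`ag, that $\int(|y|^q\wedge1)F_t(dy)$ is locally bounded, and that a.s. $\int_{|y|\le x}|y|^qF_t(dy)\to0$ locally uniformly in $t$ as $x\to0$. They imply $\mathbf{(A_2)}$, and they imply $\mathbf{(A_q)}$ when $\eta_1=\eta_2=0$.

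A lower bound requires some noise which cannot be read from the price; think of $\sigma_t=f(X_t)$ with $f$ known. We say that a time $t>0$ is \emph{nondegenerate} if, almost surely,
\begin{itemize}
\item when $\beta=2$: $\eta_2(t-)\ne0$;
\item when $\beta<2$: there is $\ell=\ell(\omega)>0$ such that $F_s(|y|>x)\ge\ell x^{-\beta}$ for all $x\in(0,\ell]$ and almost all $s\in(t-\ell,t)$.
\end{itemize}
We denote by $D$ the set of nondegenerate times in $(0,T]$. For instance, $\HA$ holds and $D=(0,T]$ in the Heston model with Feller's condition and correlation in $(-1,1)$, with $\beta=2$. The same is true, with $\beta\in(1,2)$, when $\sigma$ solves an equation driven by a $\beta$-stable process, with continuous coefficients and a nonvanishing jump coefficient.

Set
$$\eps_n=n^{-1/(2+\beta)},\qquad h_n=\eps_n^\beta=n^{-\beta/(2+\beta)}.$$
Under $\HA$, the realized variance on a window of length of order $h_n$ has an error $O_\PP(\eps_n)$ at every $t\in(0,T]$ (Remark \ref{rk:upper}). To describe what any estimator can do, we define, for $v\le T$,
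$$\Pi_n^v(t,x)=\sup_\zeta\PP(|\zeta-\sigma_t|\le x),\qquad \Pi_n=\Pi_n^T,$$
where $\zeta$ ranges over all Borel functions of $(X_{i/n})_{i\le nv}$. In particular, $\zeta$ may depend on $t$ and on the model.

Finally, we recall that the upper box dimension of a bounded set is $\limsup_{\delta\to0}\log N(\delta)/\log(1/\delta)$, where $N(\delta)$ is the least number of intervals of length $\delta$ that cover it. The packing dimension $\dimP E$ is the infimum of the $d$ such that $E$ is a countable union of sets of upper box dimension less than $d$ (see \cite[Chapter 3]{Fal}).

The first theorem gives the lower bounds.

\begin{theorem}\label{th1}
Let $\beta\in(0,2]$ and assume $\HA$.

\noindent(i) For Lebesgue-almost every $t\in D$, every sequence $x_n=o(\eps_n)$ satisfies $\liminf_n\Pi_n(t,x_n)=0$.

\noindent(ii) For every $\gamma>0$,
$$\dimP\Big\{t\in D:\ \liminf_{n}\Pi_n(t,n^{-\gamma})>0\Big\}\le\frac1{(2+\beta)\gamma}.$$

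\noindent(iii) For every $t\in D$ and $p>0$ there is a constant $C$ such that, for all large $n$ and all $w\in[0,T-t]$,
$$\Pi_n^{t+w}\Big(t,\ \eps_n\,e^{-C(1+w/h_n)}\Big)\le p.$$
\end{theorem}

Note that these statements exclude success even with a small fixed probability. The second theorem shows that the bound in (ii) is sharp for every set of times.

\begin{theorem}\label{th2}
Let $\beta\in(0,2]$ and let $E$ be any nonempty subset of $(0,T)$. There is a model satisfying $\HA$, in which every time is nondegenerate, such that
$$\Pi_n(t,n^{-\gamma})\longrightarrow1\qquad\text{for all }t\in E\text{ and all }\gamma<\frac1{(2+\beta)\dimP E},$$
with $1/0=\infty$. If $E$ is countable, the model can be chosen so that
$$\Pi_n\Big(t,\ \exp\big(-n^{\beta/(2+\beta)}/(\log n)^{13}\big)\Big)\longrightarrow1\qquad\text{for all }t\in E.$$
In these models $a=0$ and $\sigma$ is independent of $W$. If $\beta=2$, then $\sigma$ is continuous and $\mathbf{(H_2)}$ holds. If $\beta<2$, then $\mathbf{(H_q)}$ holds for every $q\in[1,2]$ with $q>\beta$.
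\end{theorem}

The last theorem concerns the finite variation case, for which \cite{APPS} gives the rate $n^{1/3}$. It shows that the drift term in $G_t$ cannot be omitted when $\beta<1$.

\begin{theorem}\label{th3}
Let $\beta\in(0,1)$. There is a model satisfying $\mathbf{(H_1)}$, with $\eta_1=\eta_2=0$, with $b$ continuous, and with a constant deterministic $F$ such that $F(|y|>x)\asymp x^{-\beta}$ as $x\to0$, in which $\Pi_n(t,0)\to1$ for every $t\in(0,T]$.
\end{theorem}

\begin{remark}\rm
(a) By Theorems \ref{th1} and \ref{th2}, the supremum of the exponents attainable throughout $E$, over the models which satisfy $\HA$ and are nondegenerate on $E$, is $1/((2+\beta)\dimP E)$. Take $\beta=2$. On a copy of the middle-third Cantor set this is about $0.396$, and on sets of dimension less than $1/2$ it exceeds the parametric exponent $1/2$. Hausdorff dimension would not do: the Liouville numbers in $(0,T)$ have Hausdorff dimension $0$ and packing dimension $1$.

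(b) By Theorem \ref{th1}(iii), an estimator must look ahead by at least a multiple of $h_n\log n$ to gain a power of $n$. With $w=T-t$, the same statement shows that the second part of Theorem \ref{th2} is sharp up to the logarithmic factor in the exponent.

(c) The models of Theorems \ref{th2} and \ref{th3} are built for the purpose, and their estimators use the law of the model. They show what the hypotheses allow and are not meant for use on data. We do not treat the endpoint $\gamma=1/((2+\beta)\dimP E)$.
\end{remark}

\section{Proofs of the lower bounds}\label{sec3}

Assumption $\HA$ is in force throughout this section. The letter $C$ denotes constants that may vary and never depend on $n$. We write $\sigma^k_t=\sigma_{t\wedge T_k}$, and $\EE_s$, $\PP_s$ for conditioning on $\F_s$. A \emph{test martingale on $(s,s']$} is a martingale $M$ with $|M|\le1$ and $[M,W]=0$, which vanishes on $[0,s]$ and is constant after $s'$. Its final value is denoted by $M_\infty$.

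We shall show that the observations can be correlated with only $O(1/h_n)$ test martingales on disjoint intervals, and that a precise estimator of $\sigma_t$ produces such correlations just before $t$.

\subsection{Preliminary lemmas}

The first lemma is a standard maximal inequality, proved in the Appendix.

\begin{lemma}\label{lem:osc}
For every $k\ge1$, every finite stopping time $S$, $\delta>0$ and $x\in(0,1]$,
\begin{equation}\label{osc}
\PP\Big(\sup_{u\le\delta}|\sigma^k_{S+u}-\sigma^k_S|>x\ \Big|\ \F_S\Big)\le5k\delta x^{-\beta}.
\end{equation}
Moreover, $\EE[(\sigma^k_{s+\delta}-\sigma^k_s)^2\wedge1]\le5k^2\delta$ for all $s\ge0$.
\end{lemma}

For $k\ge1$ and $\Lambda\ge2$, we define the \emph{truncated model} by
$$c_t=\big((\sigma^k_t)^2\vee\Lambda^{-1}\big)\wedge\Lambda,\quad \bar a_t=(a_t\wedge\Lambda)\vee(-\Lambda),\quad \bar X_t=x_0+\int_0^t\bar a_sds+\int_0^t\sqrt{c_s}\,dW_s.$$
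The event $\Omega_0=\{\bar X=X\text{ on }[0,T]\}$ has probability arbitrarily close to $1$ when $k$ and $\Lambda$ are large. Since $c$ is a bounded Lipschitz function of $\sigma^k$, Lemma \ref{lem:osc} gives, for $x\in(0,1]$,
\begin{equation}\label{oscc}
\PP\Big(\sup_{u\le\delta}|c_{s+u}-c_s|>x\Big)\le C\delta x^{-\beta},\qquad \EE(c_{s+\delta}-c_s)^2\le C\delta.
\end{equation}
Let $\xi_i=\sqrt n(\bar X_{i/n}-\bar X_{(i-1)/n})$. We need a predictor of $c$ which is accurate in mean square. Because of the large jumps, we combine several windows, in the spirit of Lepski's method \cite{Lep}.

\begin{lemma}\label{lem:pred}
For all $n\ge1$ and $i\ge0$, there is a Borel function $V_i=V_i(c_0,\xi_1,\dots,\xi_i)$ with values in $[\Lambda^{-1},\Lambda]$ such that $\EE(V_i-c_{i/n})^2\le C\eps_n^2$, where $C$ does not depend on $i$.
\end{lemma}

\begin{proof}
Put $c_t=c_0$ for $t<0$ and $\xi_l^2=c_0$ for $l\le0$. Let $K$ be the integer such that $2^K\le1/\eps_n<2^{K+1}$. For $0\le j\le K$ set
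$$r_j=\lceil4^j2^{(K-j)\beta/2}\rceil\le 4^K\le n,\qquad A_j=\frac1{r_j}\sum_{l=i-r_j+1}^i\xi_l^2,$$
and let $\bar c_j$ be the mean of $c$ on $[(i-r_j)/n,i/n]$. The variable $\xi_l^2-n\int_{(l-1)/n}^{l/n}c_sds$ is the sum of a martingale difference with bounded moments of all orders and of a term which is $O(n^{-1/2})$ in every $L^r$. Burkholder's inequality gives
\begin{equation}\label{window}
\|A_j-\bar c_j\|_{12/\beta}\le Cr_j^{-1/2}.
\end{equation}
Let $I_j=[A_j-2^{-j},A_j+2^{-j}]$. By \eqref{oscc}, \eqref{window} and $n\ge2^{K(2+\beta)}$,
$$\PP(c_{i/n}\notin I_j)\le C\frac{r_j}n2^{j\beta}+C\big(r_j4^{-j}\big)^{-6/\beta}\le C2^{-(K-j)(2+\beta/2)}.$$
Define $V_i$ by projecting $A_K$ successively on $I_{K-1},\dots,I_0$, and finally on $[\Lambda^{-1},\Lambda]$. A projection on an interval containing $c_{i/n}$ does not increase the distance to $c_{i/n}$. Thus $|V_i-c_{i/n}|\le2^{1-j}$ whenever $c_{i/n}\in I_0\cap\dots\cap I_j$. Splitting according to the smallest $j$ such that $c_{i/n}\notin I_j$, we obtain
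$$\EE(V_i-c_{i/n})^2\le C4^{-K}+C\sum_{j=0}^K4^{-j}2^{-(K-j)(2+\beta/2)}\le C4^{-K}.\qedhere$$
\end{proof}

\begin{remark}\label{rk:upper}\rm
For fixed $t\in(0,T]$, $i=\lfloor nt\rfloor$ and large $n$, $A_K$ is a realized variance on a window of length $4^K/n\asymp h_n$. By \eqref{oscc} and \eqref{window}, $A_K-c_t=O_\PP(\eps_n)$. Letting $k,\Lambda\to\infty$, we see that the same statistic computed from $X$ estimates $\sigma_t^2$ with an error $O_\PP(\eps_n)$.
\end{remark}

\subsection{The information inequality}

\begin{proposition}\label{prop:info}
Let $0\le u<v$ and $L,N\ge1$. Let $(s_j,s'_j]$, $1\le j\le LN$, be disjoint subintervals of $[u,v]$, in increasing order. For each $j$, let $M^j$ be a test martingale on $(s_j,s_j']$, and let $H_j$ be a $[-1,1]$-valued variable, measurable with respect to $\F_{s_j}\vee\sigma(\xi_i,\ i\le nv)$. Set $S_l=\sum_{j=(l-1)N+1}^{lN}M^j_\infty H_j$. Then
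$$\sum_{l=1}^L\EE|S_l|\le\sqrt{2LN(L+\mathcal I)},\qquad \mathcal I=C\Big(1+\frac{v-u}{h_n}\Big),$$
where $C$ depends only on $\beta$, $k$ and $\Lambda$.
\end{proposition}

\begin{proof}
Let $i_0=\lfloor nu\rfloor$ and $i_1=\lceil nv\rceil$.

\smallskip\noindent\emph{Step 1: an integrand with prescribed total variance.} Fix $i_0\le i<i_1$ and parametrize $[i/n,(i+1)/n)$ by $r\in[0,1)$. On this interval we write $c_r$, $\bar a_r$ for $c_{(i+r)/n}$, $\bar a_{(i+r)/n}$, and $B_r=\sqrt n(W_{(i+r)/n}-W_{i/n})$. Let $\alpha=1/(2\Lambda^2)$. For an $\F_{i/n}$-measurable $V\in[\Lambda^{-1},\Lambda]$, set
$$e_r=(1-r)^\alpha V+\alpha(1-r)^\alpha\int_0^r(1-z)^{-\alpha-1}c_z\,dz,\qquad g_r=g^V_r=\sqrt{e_r-\alpha(c_r-e_r)}.$$
The number $e_r$ is a weighted mean of $V$ and of past values of $c$. Hence $e_r\in[\Lambda^{-1},\Lambda]$ and $g_r^2\in[(2\Lambda)^{-1},2\Lambda]$. Since $e'_r=\alpha(c_r-e_r)/(1-r)$ a.e.,
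\begin{equation}\label{budget}
\frac d{dr}\big[(1-r)e_r\big]=-g_r^2,\qquad e_0=V.
\end{equation}
In particular $\int_0^1g_r^2dr=V$. Next,
$$e_r-c_r=(1-r)^\alpha\Big(V-c_r+\alpha\int_0^r(1-z)^{-\alpha-1}(c_z-c_r)\,dz\Big).$$
By \eqref{oscc}, $\|c_z-c_r\|_2\le C\sqrt{(1-z)/n}$. We now take $V=V_i$. Since $\alpha<1/2$ and $n^{-1/2}\le\eps_n$, Lemma \ref{lem:pred} gives $\|e_r-c_r\|_2\le C(1-r)^\alpha\eps_n$. As $g_r^2-c_r=(1+\alpha)(e_r-c_r)$, it follows that
\begin{equation}\label{cost}
\int_0^1\frac{\EE(\sqrt{c_r}-g_r)^2}{1-r}\,dr\le C\eps_n^2.
\end{equation}

\smallskip\noindent\emph{Step 2: the drift.} Following \cite[Section 2.2]{EMZ}, set
$$\theta_r=\frac1{g_r}\Big(\frac{\bar a_r}{\sqrt n}+\int_0^r\frac{\sqrt{c_z}-g_z}{1-z}\,dB_z\Big).$$
It\^o's isometry and \eqref{cost} give $\EE\int_0^1\theta_r^2dr\le C\eps_n^2$. The stochastic Fubini theorem, applied on $[0,r]$ with $r\uparrow1$, gives
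\begin{equation}\label{repr}
\int_0^1g_r(dB_r+\theta_rdr)=\int_0^1\frac{\bar a_r}{\sqrt n}\,dr+\int_0^1\sqrt{c_r}\,dB_r=\xi_{i+1}.
\end{equation}
In the original time, let $\Theta_{(i+r)/n}=\sqrt n\,\theta_r$ for $i_0\le i<i_1$, and $\Theta=0$ elsewhere. Since $n\eps_n^2=1/h_n$, we have $\frac12\EE\int\Theta_t^2dt\le C(i_1-i_0)\eps_n^2\le\mathcal I$.

For $A>0$, let $\Theta^A$ be the process $\Theta$ set to zero once $\int_0^\cdot\Theta_t^2dt$ reaches $A$. Define
$$\frac{d\QQ}{d\PP}=\exp\Big(-\int\Theta^A_tdW_t-\frac12\int(\Theta^A_t)^2dt\Big).$$
Then $\widetilde W=W+\int_0^\cdot\Theta^A_tdt$ is a $\QQ$-Brownian motion, and $\EE\log(d\PP/d\QQ)\le\mathcal I$. Let $\widetilde B$ be obtained from $\widetilde W$ as $B$ was from $W$. Put $\tilde\xi_i=\xi_i$ for $i\le i_0$ and, recursively for $i_0\le i<i_1$,
$$\tilde\xi_{i+1}=\int_0^1g_r^{\widetilde V_i}\,d\widetilde B_r,$$
where $\widetilde V_i$ is $V_i$ with $\tilde\xi_1,\dots,\tilde\xi_i$ in place of $\xi_1,\dots,\xi_i$. By \eqref{repr} and induction, $\tilde\xi_i=\xi_i$ for all $i\le i_1$ on the event $\{\int\Theta_t^2dt<A\}$. Let $\widetilde H_j$ and $\widetilde S_l$ be obtained by substituting $\tilde\xi$ for $\xi$ in $H_j$, viewed as an $\F_{s_j}\otimes$Borel function of $(\omega,\xi)$. These variables are bounded, and $A$ can be sent to infinity. It is therefore enough to prove the inequality for the $\widetilde S_l$.

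\smallskip\noindent\emph{Step 3: under $\QQ$, the returns are orthogonal to the test martingales.} Let $f$ be a bounded Borel function of the initial value of $c$ and of $\tilde\xi_1,\dots,\tilde\xi_{i+1}$. Let $P_z$ denote convolution with $\mathcal N(0,z)$ in the last variable, the others being frozen. Take $e$ and $g$ associated with $\widetilde V_i$. By It\^o's formula, \eqref{budget} and the heat equation,
$$U_r=\big(P_{(1-r)e_r}f\big)\Big(\int_0^rg_z\,d\widetilde B_z\Big),\qquad r<1,$$
is a bounded $\QQ$-martingale, and $U-U_0$ is a stochastic integral with respect to $\widetilde B$. If $f$ is continuous, then $U_r\to f$ as $r\uparrow1$. So $U_r$ is the $\QQ$-conditional expectation of $f$ at time $(i+r)/n$. By a monotone class argument this remains true for Borel $f$, and then $U_r\to f$ by martingale convergence. Furthermore, $U_0=(P_{\widetilde V_i}f)(0)$ is a function of the same type as $f$, with one return fewer.

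By backward induction, every bounded Borel function $f$ of $\tilde\xi=(\tilde\xi_i)_{i\le i_1}$ is the sum of an $\F_{i_0/n}$-measurable variable and of a bounded stochastic integral with respect to $\widetilde W$. Since $[M^j,W]=0$, Girsanov's theorem shows that $M^j$ is a $\QQ$-martingale, and it is orthogonal to this integral. Hence $\EE_\QQ[M^j_\infty f\mid\F_{s_j}]=0$. In other words,
$$\EE_\QQ\big[M^j_\infty\ \big|\ \mathcal G_j\big]=0,\qquad\text{where }\mathcal G_j=\F_{s_j}\vee\sigma(\tilde\xi).$$

\smallskip\noindent\emph{Step 4: conclusion.} The variable $\widetilde H_j$ is $\mathcal G_j$-measurable and $M^j_\infty$ is $\mathcal G_{j+1}$-measurable. Under $\QQ$, the $M^j_\infty\widetilde H_j$ are thus martingale differences bounded by $1$. Hoeffding's lemma and the inequality $e^{|z|}\le e^z+e^{-z}$, used conditionally in each of the $L$ groups, give for $\lambda>0$
$$\EE_\QQ\exp\Big(\lambda\sum_l|\widetilde S_l|\Big)\le2^Le^{LN\lambda^2/2}.$$
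By Jensen's inequality, $\EE Y\le\EE\log(d\PP/d\QQ)+\log\EE_\QQ e^Y$ for every bounded $Y$. Hence $\lambda\sum_l\EE|\widetilde S_l|\le\mathcal I+L+LN\lambda^2/2$, and it remains to optimize in $\lambda$.
\end{proof}

\subsection{The test martingales}

We return to the original model. For $p\in(0,1)$ and $m\ge1$, let $D(p,m)$ be the set of $t\in(1/m,T]$ with the following property. For every $\delta\in(0,1/m]$, with $s=t-\delta$, there are a test martingale $M$ on $(s,s+\delta/2]$ and an $m$-Lipschitz function $\varphi:\R\to[-1,1]$ such that
\begin{equation}\label{test}
\chi=\EE_s\Big[M_\infty\,\varphi\Big(\frac{\sigma_t-\sigma_s}{\delta^{1/\beta}}\Big)\Big]\quad\text{satisfies}\quad\chi\ge0\ \text{ a.s.},\quad\PP(\chi<1/m)\le p.
\end{equation}
The sets $D(p,m)$ increase with $m$.

\begin{lemma}\label{lem:test}
For every $p\in(0,1)$, $D\subset\bigcup_mD(p,m)$.
\end{lemma}

\begin{proof}
Fix $t\in D$. The condition $\chi\ge0$ can always be met by multiplying $M$ by the $\F_s$-measurable variable $\1_{\{\chi\ge0\}}$. So it suffices to find a Lipschitz function $\varphi$ and a positive constant which $\chi$ exceeds with probability at least $1-p$, for all small $\delta$.

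\smallskip\noindent\emph{Case $\beta=2$.} Write $\eta(u)=\eta_2(u)\1_{\{u<T_k\}}$, a bounded c\`adl\`ag process. Choose $k$ and $\ell>0$ such that $\PP(|\eta(t-)|>\ell)>1-p/2$. Set
$$\tau=(s+\delta/2)\wedge\inf\{u>s:|W^2_u-W^2_s|=\sqrt\delta\},\qquad M_u=\mathrm{sgn}(\eta(s))\,\frac{W^2_{u\wedge\tau}-W^2_s}{\sqrt\delta}\quad(u\ge s),$$
with $\mathrm{sgn}(0)=0$. By scaling, $\vartheta=\EE_s[\tau-s]/\delta$ is a universal positive constant. Let $\sqrt\delta R$ be the increment of $\sigma^k$ on $(s,t]$ after removal of the jumps of modulus larger than $1$. Then $\EE_sR^2\le4k^2$ for $\delta\le1$, and
$$\EE_s[M_\infty R]=\frac{\mathrm{sgn}(\eta(s))}{\delta}\,\EE_s\int_s^\tau\eta(u)\,du+O(k\sqrt\delta)=\vartheta|\eta(s)|+o_\PP(1)$$
as $\delta\to0$, because $\sup_{s\le u<t}|\eta(u)-\eta(s)|\to0$ boundedly. Take $K=16k^2/(\vartheta\ell)$ and $\varphi(z)=((z/K)\wedge1)\vee(-1)$. We have $|K\varphi(R)-R|\le R^2/K$. Replacing $R$ by $(\sigma_t-\sigma_s)/\sqrt\delta$ changes $M_\infty\varphi(R)$ with probability at most $\PP(s<T_k<t)+k\delta$, which tends to $0$. Therefore
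$$K\chi\ge\vartheta|\eta(t-)|-\vartheta\ell/4-o_\PP(1),$$
and $\chi\ge\vartheta\ell/(2K)$ with probability at least $1-p$ for small $\delta$.

\smallskip\noindent\emph{Case $\beta<2$.} Choose $k$ and $\ell\in(0,1\wedge t)$ such that the event
$$B=\{T_k>t\}\cap\{F_u(|y|>x)\ge\ell x^{-\beta}\text{ for all }x\le\ell\text{ and a.e. }u\in(t-\ell,t)\}$$
has probability at least $1-p/4$. Then $\PP_s(B)\ge1/2$ with probability at least $1-p/2$. Put $\lambda=\ell/(2000k^2)$ and $x=(\delta/\lambda)^{1/\beta}$, and suppose that $\delta\vee x\le\ell$. Let $\tau$ be the first time after $s$ at which $|\Delta\sigma|>x$, and set
$$J=\{\tau\le(s+\delta/2)\wedge T_k\},\qquad\Gamma=\int_s^{\tau\wedge(s+\delta/2)}F_u(|y|>x)\1_{\{u<T_k\}}du\le k\lambda\le1.$$
Compensating this single jump gives a test martingale with $M_\infty=\1_J-\Gamma$. We have $\PP_s(J)=\EE_s\Gamma$, and $\Gamma\ge\ell\lambda/2$ on $B\setminus J$. Hence
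$$\frac{\ell\lambda}2\big(\PP_s(B)-k\lambda\big)\le\PP_s(J)\le k\lambda.$$
Let $\psi$ be equal to $0$ on $[0,1/4]$, to $1$ on $[1/2,\infty)$, and affine in between. Set $\varphi(z)=\psi(\lambda^{1/\beta}|z|)$ and $\Phi=\psi(|\sigma^k_t-\sigma^k_s|/x)$. By \eqref{osc}, the conditional probability that $\sigma^k$ moves by more than $x/4$ within a time $\delta$ is at most $80k\lambda$. Thus $\EE_s[\Gamma\Phi]\le80k^2\lambda^2$.

On $J$ we have $\Phi=1$, unless $|\sigma^k_{\tau-}-\sigma^k_s|>x/4$ or $|\sigma^k_t-\sigma^k_\tau|>x/4$. Intersected with $J$, each of these two events has $\PP_s$-probability at most $80k^2\lambda^2$. For the first this follows from the compensation formula, and for the second from \eqref{osc} at the time $\tau\wedge t$. Altogether,
$$\EE_s[M_\infty\Phi]\ge\frac{\ell\lambda}2\PP_s(B)-241k^2\lambda^2,$$
which is at least $\ell\lambda/8$ when $\PP_s(B)\ge1/2$. Finally, replacing $\sigma^k$ by $\sigma$ changes $M_\infty\Phi$ only on $\{s<T_k<t\}$, whose probability tends to $0$.
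\end{proof}

\subsection{Proof of Theorem \ref{th1}, a synthesis}

The next proposition bounds the number of times at which $\sigma$ can be located, multiplied by the number of scales resolved at each of them.

\begin{proposition}\label{prop:count}
Fix $p\in(0,1)$ and $m\ge1$. There are $\rho\in(0,1/2]$, $N_0$ and $C$ with the following property. Let $n\ge1$, $N\ge N_0$ and $\delta\le1/m$. Let $t_1,\dots,t_L\in D(p,m)$ be such that the intervals $(t_l-\delta,t_l]$ are disjoint and contained in $[u,v]\subset[0,T]$. If $\Pi_n^v\big(t_l,(\rho^N\delta)^{1/\beta}\big)>3p$ for every $l$, then
$$LN\le C\Big(1+\frac{v-u}{h_n}\Big).$$
\end{proposition}

\begin{proof}
Fix a truncated model with $\PP(\Omega_0)\ge1-p$. Consider one of the times $t=t_l$. For $1\le j\le N+1$, put $\delta_j=\rho^{j-1}\delta$ and $s_j=t-\delta_j$. For $j\le N$, let $M^j,\varphi_j,\chi_j$ be given by \eqref{test} at the scale $\delta_j$. As $\rho\le1/2$, $M^j$ is a test martingale on $(s_j,s_{j+1}]$.

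Choose an estimator $\zeta$, based on the observations up to time $v$, such that $\PP(|\zeta-\sigma_t|\le\delta_{N+1}^{1/\beta})>3p$. Let $\bar\zeta$ be the same function applied to $\bar X$. The event $\Omega_1=\Omega_0\cap\{|\zeta-\sigma_t|\le\delta_{N+1}^{1/\beta}\}$ has probability at least $2p$. Define
$$\Phi_j=\varphi_j\Big(\frac{\sigma_t-\sigma_{s_j}}{\delta_j^{1/\beta}}\Big),\qquad\Phi'_j=\varphi_j\Big(\frac{\sigma_{s_{j+1}}-\sigma_{s_j}}{\delta_j^{1/\beta}}\Big),\qquad H_j=\varphi_j\Big(\frac{\bar\zeta-\sigma_{s_j}}{\delta_j^{1/\beta}}\Big).$$
On $\Omega_1$ we have $|H_j-\Phi_j|\le m\rho^{1/\beta}$. By \eqref{osc}, for all $y\in(0,1]$ and $k'\ge1$,
$$\EE|\Phi_j-\Phi'_j|\le my+2\PP(T_{k'}\le T)+10k'\rho y^{-\beta}.$$
Choosing $y$, then $k'$, then $\rho$, we make both bounds at most $p/(8m)$. This choice depends only on $p$, $m$, $T$ and the model.

The variables $d_j=M^j_\infty\Phi'_j-\EE_{s_j}[M^j_\infty\Phi'_j]$ are martingale differences with variance at most $1$, so $\EE|\sum_jd_j|\le\sqrt N$. Moreover $\EE|M^j_\infty\Phi_j-\chi_j-d_j|\le p/(4m)$, and $\EE[\1_{\Omega_1}\chi_j]\ge p/m$ by \eqref{test}. For $S_l=\sum_{j=1}^NM^j_\infty H_j$, we obtain
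$$\EE|S_l|\ge\EE[\1_{\Omega_1}S_l]\ge\frac{Np}m\Big(1-\frac14-\frac18\Big)-\sqrt N\ge\frac{Np}{2m},$$
provided that $N\ge N_0=\lceil64m^2/p^2\rceil$. Proposition \ref{prop:info} now yields $LNp^2/(8m^2)\le L+\mathcal I$. Since $L\le LNp^2/(64m^2)$, we conclude that $LN\le16m^2\mathcal I/p^2$.
\end{proof}

Set $R_n(x)=\{t\in D(p,m):\Pi_n(t,x)>3p\}$. Apply the proposition with $[u,v]=[0,T]$, $N=N_0$ and $\delta=\rho^{-N_0}x^\beta$. It shows that a $\delta$-separated subset of $R_n(x)$ has at most $C/h_n$ points. Taking a maximal such subset, we find that for all $n$, and all $x$ below a threshold independent of $n$,
\begin{equation}\label{cover}
R_n(x)\text{ is covered by at most }C/h_n\text{ intervals of length }Cx^\beta.
\end{equation}

\noindent(i) Suppose that $t\in D$ and $\liminf_n\Pi_n(t,x_n)>0$ for some $x_n=o(\eps_n)$. By Lemma \ref{lem:test}, there are a rational $p$ and an integer $m$ such that, for every $\lambda>0$,
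$$t\in\bigcup_{n_0}\bigcap_{n\ge n_0}R_n(\lambda\eps_n).$$
By \eqref{cover}, each set in this increasing union has outer measure at most $C\lambda^\beta$, hence so does the union. We let $\lambda\to0$ and then take the countable union over $(p,m)$.

\smallskip\noindent(ii) The set in the statement is contained in the union of the sets $\bigcap_{n\ge n_0}R_n(n^{-\gamma})$ over rational $p$ and integers $m,n_0$. For every large $n$, such a set is covered by $Cn^{\beta/(2+\beta)}$ intervals of length $Cn^{-\beta\gamma}$. The ratio of two successive lengths tends to $1$, so its upper box dimension is at most $1/((2+\beta)\gamma)$.

\smallskip\noindent(iii) Choose $m$ such that $t\in D(p,m)$, and let $h_n\le1/m$. Apply Proposition \ref{prop:count} with $L=1$, $\delta=h_n$ and $[u,v]=[t-h_n,t+w]$, taking for $N$ the least integer larger than both $N_0$ and $C(2+w/h_n)$. Its conclusion fails, so $\Pi_n^{t+w}(t,\rho^{N/\beta}\eps_n)\le3p$. Since $p$ is arbitrary, this proves (iii).\qed

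\section{Confidence intervals and mean relative error}\label{sec4}

The estimator of \cite{APPS} is assessed there through the length of its confidence intervals and through its mean relative error. The preceding results bound both quantities for all procedures; we use the integral form of the second. They also show that stationary models have no exceptional times. We call the model \emph{stationary} if the law of $(\sigma_{s+\cdot},X_{s+\cdot}-X_s)$ does not depend on $s\ge0$.

\begin{corollary}\label{cor}
Assume $\HA$, and that almost every $t>0$ is nondegenerate.

\noindent(i) If the model is stationary, then $\Pi_n(t,x_n)\to0$ for every $t\in[0,T]$ and every $x_n=o(\eps_n)$.

\noindent(ii) For almost every $t\in[0,T]$, no intervals $I_n$ computed from the observations satisfy both $\liminf_n\PP(\sigma_t\in I_n)>0$ and $|I_n|=o_\PP(\eps_n)$. This holds for every $t$ if the model is stationary, and for every $t\in D$ if $I_n$ uses only the observations up to time $t+O(h_n)$.

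\noindent(iii) For all estimators $\zeta_n(t)$, jointly measurable in $t$ and the observations,
$$\lim_{\lambda\to0}\limsup_n\PP\Big(\int_0^T\frac{|\zeta_n(t)-\sigma_t|}{\sigma_t}\,dt\le\lambda\eps_n\Big)=0.$$
\end{corollary}

\begin{proof}
(i) Suppose that $\Pi_n(t,x_n)>4p>0$ along a subsequence. Shifting the returns, we get the same bound at the times $t+i/n$, $0\le i\le n$, for the horizon $T+1$. By \eqref{osc}, the increments of $\sigma$ over a time at most $1/n$ are $O_\PP(n^{-1/\beta})$, uniformly in the starting time. Set $x_n'=x_n+n^{-1/(1+\beta)}=o(\eps_n)$. For the horizon $T+1$ and large $n$ in the subsequence, we then have $D(p,m)\cap[t,t+1]\subset R_n(x'_n)$. By \eqref{cover}, $D(p,m)\cap[t,t+1]$ is a null set for every $m$. This contradicts Lemma \ref{lem:test}.

(ii) For such intervals there is $x_n=o(\eps_n)$ with $\PP(|I_n|>x_n)\to0$. Their midpoints give $\liminf_n\Pi_n(t,x_n)>0$. The three statements follow from Theorem \ref{th1}(i), from part (i) above and from Theorem \ref{th1}(iii), respectively.

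(iii) The measurable function $t\mapsto\PP(|\zeta_n(t)-\sigma_t|\le\lambda\eps_n)$ is at most $3p$ on $D(p,m)\setminus R_n(\lambda\eps_n)$. The outer measure of $D(p,m)$ tends to $T$ as $m\to\infty$, and that of $R_n(\lambda\eps_n)$ is at most $C_{p,m}\lambda^\beta$. Hence
$$\lim_{\lambda\to0}\limsup_n\EE\,\mathrm{Leb}\{t\le T:|\zeta_n(t)-\sigma_t|\le\lambda\eps_n\}=0.$$
So, for small $\lambda$ and with probability close to $1$, the error exceeds $\lambda\eps_n$ on half of $[0,T]$. We conclude because $\sup_{t\le T}\sigma_t<\infty$.
\end{proof}

\section{Examples}\label{sec5}

\subsection{A volatility which records its past: proof of Theorem \ref{th2}}

Let $Z$ be a symmetric $\beta$-stable process independent of $W$, with $Z=W^2$ when $\beta=2$. We take
\begin{equation}\label{example}
X_t=\int_0^t\sigma_s\,dW_s,\qquad\sigma_t=\exp\Big(\int_0^t\kappa_{s-}\,dZ_s\Big),
\end{equation}
where $\kappa$ is c\`adl\`ag, adapted to the filtration $(\F^Z_t)$ of $Z$, and takes values in $[1,2]$. We check in the Appendix that every such model has the structural properties listed in Theorem \ref{th2}. We shall write past values of $\sigma$, in binary form, into small variations of $\kappa$.

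\smallskip\noindent\emph{The sets.} Let $\tau_m=T(1-2^{-m})$ for $m\ge1$. For each rational $d>\dimP E$, write $E$ as a countable union of sets of upper box dimension less than $d$; if $E$ is countable, use singletons. List all these sets in one sequence $(E'_m)$ in which each occurs infinitely often, and put $E_m=(E'_m\cap[0,\tau_m])\cup\{0\}$. For every $t\in E$ and $d>\dimP E$, some $E_m$ then contains $t$ and has upper box dimension less than $d$. Set
$$E_m(j)=\{2^{-j}\lfloor2^jt\rfloor:t\in E_m\}\subset[0,\tau_m].$$

\smallskip\noindent\emph{The slots.} Split $[\tau_m,\tau_{m+1})$ into consecutive intervals $J_{m,k}$, $k\ge1$, of lengths $T2^{-m-1}/(k(k+1))$. In $J_{m,k}$, a \emph{cell} is a right-open interval of length $\delta_k=k^6h_{2^k}$, and a \emph{block} consists of $k^4$ consecutive cells. We place in $J_{m,k}$ as many consecutive blocks as possible. For fixed $m$, their number satisfies
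\begin{equation}\label{bits}
B_{m,k}\asymp2^{k\beta/(2+\beta)}k^{-12}\qquad(k\to\infty).
\end{equation}

\smallskip\noindent\emph{The messages.} The number $\sigma_s\wedge2^j$, rounded down to a multiple of $2^{-j/\beta}$, can be written with $C_0j$ bits, where $C_0=\lceil2+1/\beta\rceil$. Let $j(m,k)$ be the largest $j\ge1$ such that $C_0\,j\,\#E_m(j)\le B_{m,k}$. Message $(m,k)$ is the list of these rounded values for $j=j(m,k)$ and $s\in E_m(j)$, padded with zeros to length $B_{m,k}$. If there is no such $j$, it consists of zeros. On the $l$-th block of $J_{m,k}$ we set
$$\kappa=1+\frac{\text{$l$-th bit of message }(m,k)}{m+k},$$
and outside the blocks $\kappa=1$. The messages $(m,\cdot)$ depend only on $\sigma$ on $[0,\tau_m]$. So $\kappa$ and $\sigma$ are well defined by induction on $m$, and $\kappa$ is $\F^Z_{\tau_m}$-measurable on $[\tau_m,\tau_{m+1})$. The jumps of $\kappa$ accumulate only at the points $\tau_m$ and $T$, from the left, and $\kappa$ tends to $1$ there. Thus $\kappa$ is c\`adl\`ag.

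\begin{lemma}\label{lem:decode}
Fix $m$ and let $2^k\le n<2^{k+1}$. There is a function of the observations which equals message $(m,k)$ with probability tending to $1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Since $\sigma$ is independent of $W$,
$$\sqrt n(X_{i/n}-X_{(i-1)/n})=\Big(n\int_{(i-1)/n}^{i/n}\sigma_s^2ds\Big)^{1/2}U_i,$$
where the $U_i$ are independent standard Gaussian variables, independent of $Z$. Consider a cell $[s,s')$ of $J_{m,k}$, on which $\kappa$ is constant, and let $r=\lfloor nh_n\rfloor\asymp\eps_n^{-2}$. Let $\Sigma^-$ and $\Sigma^+$ be the means of $n(X_{i/n}-X_{(i-1)/n})^2$ over the first $r$ and the last $r$ sampling intervals contained in the cell. Let $\bar U^-$ and $\bar U^+$ be the corresponding means of $U_i^2$. These windows lie within $2h_n$ of the ends of the cell. The statistic $\Xi=\frac12\log(\Sigma^+/\Sigma^-)$ therefore satisfies $|\Xi-\kappa(Z_{s'}-Z_s)|\le R$, where
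$$R=2\sup_{u\le2h_n}|Z_{s+u}-Z_s|+2\sup_{u\le2h_n}|Z_{s'}-Z_{s'-u}|+|\log\bar U^-|+|\log\bar U^+|.$$
For $y\le1$, the maximal inequality for $Z$ and Chebyshev's inequality give $\PP(R>y)\le Ch_ny^{-\beta}+C/(ry^2)$. Take $y=k^{-2}\delta_k^{1/\beta}$, which is at least $k^{6/\beta-2}\eps_n$. Since $\beta\le2$, we get $\PP(R>y)\le Ck^{-2}$.

We now condition on $\F^Z_{\tau_m}$. The values of $\kappa$ become constants, and the pairs $(Z_{s'}-Z_s,R)$ attached to different cells are independent and keep their laws. Set $Z^*=\delta_k^{-1/\beta}(Z_{s'}-Z_s)$, which has the law of $Z_1$. Call the cell \emph{spoiled} if $R>y$ or $\big|\kappa|Z^*|-1\big|\le k^{-2}$. As $Z_1$ has a bounded density, this has probability at most $Ck^{-2}$. In a cell which is not spoiled,
$$\1_{\{|\Xi|\le\delta_k^{1/\beta}\}}=\1_{\{\kappa|Z^*|\le1\}}.$$
Let $f(\kappa)=\PP(\kappa|Z_1|\le1)$. The density of $Z_1$ is positive and continuous, so $f(1)-f(1+\frac1{m+k})\ge c_*/k$ for some $c_*=c_*(m)>0$.

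Apply Hoeffding's inequality to the $k^4$ cells of a block. Outside an event of probability at most $3\exp(-c_*^2k^2/18)$, the frequency of $\{\kappa|Z^*|\le1\}$ is within $c_*/(6k)$ of $f(\kappa)$, and the frequency of spoiled cells is at most $Ck^{-2}+c_*/(6k)$. For large $k$, the observed frequency of $\{|\Xi|\le\delta_k^{1/\beta}\}$ is then at a distance less than $c_*/(2k)$ from $f(\kappa)$. This determines the bit. A union bound over the $O(2^k)$ blocks ends the proof.
\end{proof}

Let $t\in E_m$ and $2^k\le n<2^{k+1}$, and set $j=j(m,k)$, which tends to infinity with $n$. We estimate $\sigma_t$ by the decoded value at $s=2^{-j}\lfloor2^jt\rfloor$. By Lemma \ref{lem:decode}, this value is within $2^{-j/\beta}$ of $\sigma_s$ with probability tending to $1$. By \eqref{osc}, $\sigma_t-\sigma_s=O_\PP(2^{-j/\beta})$. The total error is thus $O_\PP(2^{-j/\beta})$.

Given $t\in E$ and $\gamma<1/((2+\beta)\dimP E)$, choose $d>\dimP E$ such that $\gamma<1/((2+\beta)d)$. Then choose $E_m\ni t$ of upper box dimension less than $d$. For large $j$ we have $C_0j\,\#E_m(j)\le2^{jd}$, so $2^{j(m,k)}\ge\frac12B_{m,k}^{1/d}$ for large $k$. By \eqref{bits},
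$$2^{-j(m,k)/\beta}\le Cn^{-1/((2+\beta)d)}(\log n)^{12/(\beta d)}=o(n^{-\gamma}).$$
If $E$ is countable, then $\#E_m(j)\le2$. Hence $j(m,k)\ge B_{m,k}/(2C_0)-1$, which is of order $n^{\beta/(2+\beta)}(\log n)^{-12}$. This gives the second statement.\qed

\subsection{A finite variation model: proof of Theorem \ref{th3}}

Here the drift erases each jump shortly after it occurs. Fix $\beta'\in(\beta,1)$ and set $d_k=2^{-k\beta'}$. Let $N^k$, $k\ge1$, be independent Poisson processes with rates $2^{k\beta}$, independent of $W$. Let $\Psi:\R\to[0,1]$ be a $C^1$ function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define $X=\int_0^\cdot\sigma_sdW_s$ and
\begin{equation}\label{shot}
\sigma_t=1+\sum_{k\ge1}2^{-k}\int_0^t\Psi\Big(\frac t{d_k}-\Big\lfloor\frac s{d_k}\Big\rfloor\Big)dN^k_s.
\end{equation}
The $k$-th term equals $2^{-k}N^k_t+\int_0^tb^k_udu$, where
$$b^k_u=\frac{2^{-k}}{d_k}\int_0^u\Psi'\Big(\frac u{d_k}-\Big\lfloor\frac s{d_k}\Big\rfloor\Big)dN^k_s.$$
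The process $b^k$ is adapted and continuous, and $b^k_u$ involves only the jumps in one interval of the grid $d_k\mathbb N$. The number of jumps of $N^k$ in such an interval has mean at most $1$, so it is at least $k$ with probability at most $1/k!$. By the Borel--Cantelli lemma, on any bounded time interval we have $|b^k|\le k2^{-k(1-\beta')}\|\Psi'\|_\infty$ for all large $k$, almost surely. Hence $\sum_kb^k$ is continuous.

It follows that $\sigma\ge1$ has the form \eqref{model} with $\eta_1=\eta_2=0$,
$$b=\sum_kb^k+\sum_k2^{-k(1-\beta)},$$
and with $F$ giving mass $2^{k\beta}$ to the point $2^{-k}$ for each $k\ge1$. Thus $\mathbf{(H_1)}$ holds and $F(|y|>x)\asymp x^{-\beta}$ as $x\to0$.

Fix $t\in(0,T]$. Only the jumps of $N^k$ in $(t-2d_k,t]$ contribute to \eqref{shot}. Their expected total number is at most $2\sum_k2^{k(\beta-\beta')}<\infty$. Each contributing jump of $N^k$ adds one of two deterministic amounts. Therefore $\sigma_t$ a.s. belongs to a countable set $\{z_1,z_2,\dots\}$.

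By Remark \ref{rk:upper}, applied under $\mathbf{(A_1)}$, there is a consistent estimator $\zeta_n$ of $\sigma_t$. For fixed $r$, replace it by the nearest of $z_1,\dots,z_r$. This gives $\liminf_n\Pi_n(t,0)\ge\PP(\sigma_t\in\{z_1,\dots,z_r\})$, and we let $r\to\infty$.\qed

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:osc}.} We may assume that $k\delta x^{-\beta}\le1/2$. Decompose $\sigma^k$ on $(S,S+\delta]$ by truncating the jumps at the level $x$. Given $\F_S$, a jump of modulus larger than $x$ occurs with probability at most $k\delta x^{-\beta}$. The drift contributes at most $k\delta x^{1-\beta}\le x/2$. The remaining martingale has a predictable bracket at most $k\delta x^{2-\beta}$. By Doob's inequality, its modulus exceeds $x/2$ with conditional probability at most $4k\delta x^{-\beta}$. This proves \eqref{osc}. With $x=1$, the same decomposition bounds the second quantity by $k\delta+2k^2\delta^2+2k\delta$. This is enough when $\delta\le1$, and the case $\delta>1$ is trivial.\qed

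\medskip\noindent\textbf{The assumptions in the model \eqref{example}.} If $\beta=2$, then $d\sigma_t=\frac12\kappa_t^2\sigma_tdt+\kappa_t\sigma_tdW^2_t$. So $\mathbf{(A_2)}$ and $\mathbf{(H_2)}$ hold, and every time is nondegenerate.

Let $\beta<2$, and let $\pi(dz)=C_\beta|z|^{-1-\beta}dz$ be the L\'evy measure of $Z$. Then $\eta_1=\eta_2=0$, and $F_t$ is the image of $\pi$ under $f(z)=\sigma_{t-}(e^{\kappa_{t-}z}-1)$. Since $f(z)\ge\sigma_{t-}z$ for $z>0$, we have $F_t(|y|>x)\ge C_\beta\beta^{-1}\sigma_{t-}^\beta x^{-\beta}$. Every time is therefore nondegenerate.

By It\^o's formula, we may take
$$b_t-\int_{x<|y|\le1}y\,F_t(dy)=\int\Big(f(z)\1_{\{|f(z)|\le x\}}-\sigma_{t-}\kappa_{t-}z\1_{\{|z|\le1\}}\Big)\pi(dz),\qquad x\in(0,1].$$
For $x=1$, dominated convergence shows that this is a continuous function of $(\sigma_{t-},\kappa_{t-})$, so $b$ has a c\`adl\`ag version. Now let $\sigma_{t-}$ stay in a compact subset of $(0,\infty)$. For small $x$, the set $\{|f|\le x\}$ is an interval $[-z_-,z_+]$ with $z_\pm=x/(\sigma_{t-}\kappa_{t-})+O(x^2)$, and $f(z)+f(-z)=O(z^2)$ near $0$. By the symmetry of $\pi$, the last integral is $O(x^{2-\beta})$. It is bounded when $x$ stays away from $0$. Moreover $|f(z)|\le C|z|$ for $|z|\le1$, so that $\int(f^2/x^2\wedge1)\,d\pi\le Cx^{-\beta}$. This proves $\HA$. Finally, the bound $F_t(|y|>x)\le Cx^{-\beta}$ gives $\int_{|y|\le x}|y|^qF_t(dy)\le Cx^{q-\beta}$ for $q>\beta$, and $\mathbf{(H_q)}$ follows.\qed

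\end{document}
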